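# Tight bounds for the dual gradient in double smoothing with inexact data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double smoothing technique minimizes $f(x)+g(Ax)$, for convex $f$ and $g$ with bounded domains, by finding a point where the dual objective, smoothed to accuracy $\epsilon$, has a gradient of norm at most $\delta$. We study this task when the smoothing level $\tau$ may change at every oracle call and the functions used at level $\tau$ may deviate from the true ones by $\gamma\tau$, where $0\le\gamma\le1$. Let $R$ bound the norm of a dual solution, let $\Lambda^2/\tau$ be the usual Lipschitz constant of the smoothed gradient, and put $\ell=\log_2(R\delta/\epsilon)$. For $\ell\ge9$ we show that
$$O\Big(\frac{\Lambda}{\delta}\,\ell\sqrt{1+\gamma\ell}\Big)$$
calls suffice. An example built on a binary tree gives a matching lower bound for randomized methods in high dimension, provided that $75\delta\sqrt{1+\gamma\ell}\le\Lambda$ and that $g$ contributes no more to $\Lambda$ than $f$ does. For smoothings known only through their error and Lipschitz constant, the exact order is $\frac{\Lambda}{\delta}\ell^{3/2}$ when $\ell\ge9$ and $50\delta\sqrt\ell\le\Lambda$.

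## 1 Introduction

This paper concerns the limits of smoothing as a way of solving a nondifferentiable convex problem through its Fenchel dual. Building on Nesterov [14] and on Devolder, Glineur and Nesterov [8], Boţ and Hendrich [5] smooth the dual objective to accuracy $\epsilon$, add a strongly convex term and apply a fast gradient method. After $O(\frac1\epsilon\ln\frac1\epsilon)$ iterations the smoothed dual gradient has norm at most $2\epsilon/R$, where $R$ bounds a dual solution. A primal solution is then read off from this single dual point.

The gradient norm measures the infeasibility of the recovered point, whereas $\epsilon$ measures the bias caused by smoothing. We therefore give the gradient its own tolerance $\delta$ and put $\Gamma=R\delta/\epsilon$. For $\Gamma=2$, the choice made in [5], the logarithm can be removed by the method of Kim and Fessler [10], used as suggested in [15]. For large $\Gamma$, the iteration count of [5] is $\Gamma/\delta$ up to a logarithm and a problem constant. The same replacement, with a retuned strongly convex term, lowers it to $\sqrt\Gamma/\delta$. We ask how far it can be lowered when the smoothing level may vary freely.

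The analysis of the dual iterates in [5] uses two facts about the smoothed function: its error is proportional to the smoothing level, and the Lipschitz constant of its gradient is inversely proportional to that level. These are essentially the properties by which Beck and Teboulle [4] define smoothable functions. They persist when $f$ and $g$ are replaced at each level by models whose error is a fraction $\gamma$ of that level.

We prove that the optimal number of calls is proportional to
$$\frac1\delta\,\ln\Gamma\,\sqrt{1+\gamma\ln\Gamma}.$$
The lower bound holds for randomized methods in sufficiently high dimension, for $\Gamma\ge2^9$, and as long as $1+\gamma\ln\Gamma$ is at most a problem-dependent multiple of $\delta^{-2}$. In this range the two facts above yield exactly the power $3/2$ of the logarithm. The power $1$, which is attainable with exact data, survives if and only if $\gamma=O(1/\ln\Gamma)$.

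Our scheme combines known ingredients. Halving the smoothing level is a standard device (see [2]). Geometrically increasing regularization was used for small gradients by Allen-Zhu [1] and developed in [7, 11]. Those analyses add up the errors of the stages, which here would cost two logarithms. We add up their squares instead.

The main contribution is the lower bound. Bounds of order $1/\delta$ are known in related oracle models [12, 16, 17]. One further logarithm is familiar from ill-conditioned linear systems [12, 13] and from noisy gradients [9], so we do not regard the order obtained for $\gamma=0$ as the new point. To our knowledge, the additional factor $\sqrt{1+\gamma\ln\Gamma}$ and the tree that forces it are new. Each node of the tree carries a chain in the manner of Nemirovsky and Yudin [13], and the chains are hidden by a random rotation as in [6, 17].

Section 2 fixes the problem and the oracle. Section 3 proves the upper bound and Section 4 constructs the example. Section 5 treats general smoothable functions.

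## 2 Preliminaries and problem formulation

All norms are Euclidean. Let $f:\mathbb R^n\to\overline{\mathbb R}$ and $g:\mathbb R^m\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous, and let $A$ be linear with $A(\operatorname{dom}f)\cap\operatorname{dom}g\neq\emptyset$. We consider
$$(P)\quad\inf_x\{f(x)+g(Ax)\},\qquad\qquad(D)\quad-\inf_p\theta(p),\quad\theta(p)=f^*(A^*p)+g^*(-p).$$
Let $D_f,D_g>0$ be upper bounds for $\frac12\|\cdot\|^2$ on $\operatorname{dom}f$ and $\operatorname{dom}g$. We assume that $\theta$ has a minimizer $p^*$ with $\|p^*\|\le R$, and we put
$$\Lambda=2\sqrt{\|A\|^2D_f+D_g},\qquad\omega(x,y)=\frac{\|x\|^2}{8D_f}+\frac{\|y\|^2}{8D_g}.$$
On $\operatorname{dom}f\times\operatorname{dom}g$ we have $0\le\omega\le\frac12$.

Let $\gamma\in[0,1]$. A family $(f_\tau,g_\tau)_{\tau>0}$ of proper, convex and lower semicontinuous functions is called *$\gamma$-accurate* if, for all $x,y,\tau$,
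$$f(x)+g(y)\le f_\tau(x)+g_\tau(y)\le f(x)+g(y)+\gamma\tau.\tag{1}$$
The smoothed dual objective at level $\tau$ is
$$\theta_\tau(p)=\max_{x,y}\{\langle p,Ax-y\rangle-f_\tau(x)-g_\tau(y)-\tau\omega(x,y)\}.\tag{2}$$
For $\gamma=0$ this is the function $\theta_{\rho,\mu}$ of [5] with $\rho=\tau/(4D_f)$ and $\mu=\tau/(4D_g)$. By [5, Section 3.1], the maximizer $(x,y)$ is unique, $\nabla\theta_\tau(p)=Ax-y$, and $\nabla\theta_\tau$ is Lipschitz continuous with constant $\|A\|^2/\rho+1/\mu=\Lambda^2/\tau$. From (1) we get
$$\theta_\tau\le\theta\le\theta_\tau+(\tfrac12+\gamma)\tau.\tag{3}$$

An *oracle call* receives any $p\in\mathbb R^m$ and $\tau>0$, and returns $\theta_\tau(p)$ together with the maximizer in (2). A method knows $A$ and all the constants. It chooses its calls by arbitrary measurable, possibly randomized, rules. Given $\epsilon,\delta>0$, it has to output a point $p$ with
$$\|\nabla\theta_\epsilon(p)\|\le\delta.\tag{4}$$
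Throughout, $\Gamma=R\delta/\epsilon$.

**Remark 1.** Let $(x,y)$ be the maximizer at level $\epsilon$ for a point satisfying (4). Then $\|Ax-y\|\le\delta$. By (1) and (2), every $(x',y')$ with $Ax'-y'=Ax-y$ satisfies
$$f(x)+g(y)\le f(x')+g(y')+(\tfrac12+\gamma)\epsilon.$$
Thus $x$ solves, to accuracy $O(\epsilon)$, a version of $(P)$ in which the argument of $g$ is shifted by at most $\delta$.

## 3 Restarting the double smoothing

### 3.1 The scheme

Let $\phi$ be convex with an $L$-Lipschitz gradient and a minimizer $\bar q$. We use two published estimates.

- Starting from $q_0$, $k$ steps of the fast gradient method give a point $q_1$ with $\phi(q_1)-\phi(\bar q)\le2L\|q_0-\bar q\|^2/(k+1)^2$ [3, Theorem 4.4].
- Starting from $q_1$, $k$ steps of the method OGM-G give a point $q_2$ with $\|\nabla\phi(q_2)\|^2\le4L(\phi(q_1)-\phi(\bar q))/(k+1)^2$ [10, Theorem 6.1].

As in [15], we run one after the other and write $q_2=\mathcal G_k(\phi,q_0)$. This takes $2k$ gradients and yields
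$$\|\nabla\phi(q_2)\|\le\frac{3L}{k^2}\|q_0-\bar q\|.\tag{5}$$

Assume $\Gamma\ge1$ and set
$$J=1+\lceil\log_2\Gamma\rceil,\quad\eta=\frac{\delta}{3\sqrt{1+\gamma J}},\quad k=\Big\lceil\frac{4\Lambda}{\eta}\Big\rceil+4,\quad\tau_j=2^{J-j}\epsilon,\quad\kappa_j=\frac{\eta^2}{\tau_j}.$$
The scheme reads
$$\begin{aligned}\text{Init.: }&\ p_0=u_0=0.\\ \text{For }j=1,\dots,J:&\ \ \phi_j=\theta_{\tau_j}+\tfrac{\kappa_j}2\|\cdot-p_{j-1}\|^2,\qquad\hat p_j=p_{j-1}-u_{j-1}/\kappa_j,\\&\ \ p_j=\mathcal G_k(\phi_j,\hat p_j),\qquad u_j=\nabla\theta_{\tau_j}(p_j).\end{aligned}\tag{6}$$
Each stage treats a doubly regularized dual problem. Its starting point $\hat p_j$ would be the exact minimizer if the gradient did not change between stages. For this reason a fixed relative accuracy is enough.

### 3.2 Estimating $\|\nabla\theta_\epsilon(p_J)\|$

**Proposition 2.** For $j=1,\dots,J$,
$$\tfrac12\big(\|u_j\|^2-\|u_{j-1}\|^2\big)\le\kappa_j\langle p_j-p_{j-1},u_{j-1}-u_j\rangle.$$

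*Proof.* Let $\bar p_j$ minimize $\phi_j$, and put $e_j=\nabla\phi_j(p_j)=u_j+\kappa_j(p_j-p_{j-1})$. The gradient of $\phi_j$ has Lipschitz constant $\kappa_j(\Lambda^2/\eta^2+1)\le\kappa_jk^2/16$. Strong convexity gives $\kappa_j\|p_j-\bar p_j\|\le\|e_j\|$, and by definition $\kappa_j(p_j-\hat p_j)=e_j-u_j+u_{j-1}$. Hence (5) implies
$$\|e_j\|\le\tfrac14\kappa_j\|\hat p_j-\bar p_j\|\le\tfrac14\big(\|u_j-u_{j-1}\|+2\|e_j\|\big),$$
that is, $\|e_j\|\le\frac12\|u_j-u_{j-1}\|$. The right-hand side of the claim equals
$$\langle u_j-e_j,u_j-u_{j-1}\rangle\ge\langle u_j,u_j-u_{j-1}\rangle-\tfrac12\|u_j-u_{j-1}\|^2=\tfrac12\big(\|u_j\|^2-\|u_{j-1}\|^2\big).\qquad\square$$

**Theorem 3.** Let $\Gamma\ge1$. For every $\gamma$-accurate family, the point $p_J$ satisfies (4), and the number of calls made by (6) is at most
$$J\Big(\frac{24\Lambda}{\delta}\sqrt{1+\gamma J}+11\Big).$$

*Proof.* Each stage makes $2k+1$ calls, which gives the count.

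By convexity and (3),
$$\langle u_1,p_1-p^*\rangle\ge\theta_{\tau_1}(p_1)-\theta_{\tau_1}(p^*)\ge-(\tfrac12+\gamma)\tau_1.$$
Since $\tau_1\ge R\delta$, we have $\kappa_1R\le\eta$. Proposition 2 then gives $\frac12\|u_1\|^2\le\eta\|u_1\|+(\frac12+\gamma)\eta^2$, so that $\|u_1\|^2\le(6+4\gamma)\eta^2$.

Let $\omega_j$ be the value of $\omega$ at the maximizer in (2) for $(p_j,\tau_j)$. For $j\ge2$, insert each of the maximizers for $j-1$ and $j$ into the other's problem, and add the two optimality inequalities. By (1) and $\tau_{j-1}=2\tau_j$,
$$\langle p_j-p_{j-1},u_{j-1}-u_j\rangle\le\tau_j(\omega_j-\omega_{j-1}+3\gamma).\tag{7}$$
Thus $\|u_j\|^2-\|u_{j-1}\|^2\le2\eta^2(\omega_j-\omega_{j-1}+3\gamma)$. Summing and using $\omega_J-\omega_1\le\frac12$, we obtain
$$\|u_J\|^2\le(7+6\gamma J)\eta^2\le\delta^2.\qquad\square$$

The smoothing errors in (7) telescope, while the data errors accumulate. The next section shows that no method can avoid this accumulation.

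## 4 An example on a binary tree

**Theorem 4.** Let $\gamma\in[0,1]$ and positive values of $\|A\|,D_f,D_g,R,\epsilon,\delta$ be prescribed. Put $\Lambda_f=2\|A\|\sqrt{D_f}$ and $h=\lfloor\frac19\log_2\Gamma\rfloor$, and assume
$$h\ge1,\qquad50\,\delta\sqrt{1+\gamma h}\le\Lambda_f.$$
Then there are dimensions $n,m$, an operator $A$ and a function $g$ with the following property. For every randomized method making fewer than
$$\frac{\Lambda_f}{100\,\delta}\,h\sqrt{1+\gamma h}$$
calls, there are a function $f$ and a $\gamma$-accurate family, satisfying the assumptions of Section 2, on which the output violates (4) with probability at least $9/10$. Moreover, $g_\tau=g$ for all $\tau$, and $f_\tau=f$ for $\tau\le\epsilon$.

If $D_g\le\|A\|^2D_f$, then $\Lambda\le\sqrt2\Lambda_f$, so Theorems 3 and 4 agree up to an absolute constant. By the last assertion, the target function $\theta_\epsilon$ is exactly the one used in [5]. Only the coarser, auxiliary levels are perturbed.

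The idea is as follows. At each node of the tree a method can either spend $N$ calls on a chain or accept a gradient component of order $\delta/\sqrt h$. The two choices lead to different children, so work done below one child is useless below the other. The accepted components are orthogonal, and a constant fraction of the chains must therefore be completed one after another.

### 4.1 Construction

By rescaling $x$ and $p$ we may assume $\|A\|=1$ and $D_f=\frac14$. This replaces $(\delta,R)$ by $(\delta/\Lambda_f,R\Lambda_f)$ and preserves $\Gamma$. The smoothing term for $f$ becomes $\frac\tau2\|x\|^2$. Set
$$N=\Big\lfloor\frac{\sqrt{1+\gamma h}}{50\delta}\Big\rfloor,\qquad a=\frac1{25}\sqrt{\frac{1+\gamma h}{hN}},\qquad\lambda=\frac{R\delta}{2\sqrt h}.$$
The assumptions give $N\ge\sqrt{1+\gamma h}/(100\delta)\ge(1+\gamma h)/2$ and $\Gamma\ge2^{9h}\ge2\sqrt h\,16^{2h}$. Consequently,
$$8a\sqrt h\le\tfrac12,\qquad\delta\le a\sqrt{\frac h{4N}},\qquad4\lambda\sqrt N\le aR,\qquad\epsilon\le16^{-2h}\lambda.\tag{8}$$

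Let $\mathcal T$ be the tree of binary words of length at most $2h$, with root $\varnothing$. The children of $\nu$ are $\nu0$ and $\nu1$. We write $|\nu|$ for the length of $\nu$ and $\#\nu$ for its number of ones, and we put $r_\nu=16^{-|\nu|}\lambda\ge\epsilon$. The elements of $E=\mathcal T\times\{1,\dots,N\}$ are called *exits*.

A *flow* $\xi$ assigns a mass $\xi_{\nu,i}\ge0$ to each exit and a passing mass $\beta_\nu\ge0$ to each node. Write
$$\alpha_\nu=\sum_{i=1}^N\xi_{\nu,i},\qquad s_\nu=\alpha_\nu+\beta_\nu.$$
Let $C$ be the compact convex set of flows with $s_\varnothing\le1$ and
$$\sqrt{s_{\nu0}^2+s_{\nu1}^2}\le s_\nu,\qquad s_{\nu0}\le2\alpha_\nu,\qquad s_{\nu1}\le2\beta_\nu\qquad(|\nu|<2h).\tag{9}$$
The *reward* of a flow is the linear function
$$\varphi(\xi)=\sum_{\nu}r_\nu\Big(\beta_\nu+\sum_{i=1}^N\big(3-\tfrac iN\big)\xi_{\nu,i}\Big).$$

By (9), the sum of $s_\nu^2$ over any set of nodes, none of which descends from another, is at most $1$. Hence $\|s\|^2\le2h+1\le3h$. Since $s$ does not increase along a branch, the subtree $\mathcal T_\nu$ rooted at $\nu$ satisfies
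$$\sum_{\nu'\in\mathcal T_\nu}r_{\nu'}s_{\nu'}\le\tfrac87r_\nu s_\nu.\tag{10}$$
In particular, $\mathcal T_\nu$ contributes at most $4r_\nu s_\nu$ to the reward.

Let $U:\mathbb R^E\to\mathbb R^m$ be a linear isometry with columns $U_e$. Both $m$ and $U$ are chosen in Section 4.4. Let $Q$ be the compact convex set of all $(\xi,v,w,\zeta)\in C\times\mathbb R^E\times\mathbb R^{\mathcal T}\times\mathbb R^m$ such that
$$v_e\ge\xi_e\ \ (e\in E),\qquad w\ge\frac{s}{\sqrt{12h}},\qquad\|w\|\le\frac12,\qquad\|b\|+\frac12\|\zeta\|\le4\sqrt h,\tag{11}$$
where $b_\nu=\beta_\nu+\sum_iv_{\nu,i}$. Note that $\|v\|\le\|b\|$. Let $Q_\tau$ be the subset of $Q$ on which
$$\gamma\tau s_\nu\le5r_\nu\qquad(\nu\in\mathcal T).\tag{12}$$
On $Q$ define the concave function
$$\Phi=\varphi(\xi)-\sum_{(\nu,i)\in E}r_\nu(v_{\nu,i}-\xi_{\nu,i})-3aR\|\zeta\|.$$

The primal variable is $x=(u,w)\in\mathbb R^m\times\mathbb R^{\mathcal T}$. We take $A(u,w)=u$, let $g=g_\tau$ be the indicator function of $\{0\}$, and set
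$$f(u,w)=\min\{-\Phi:\ (\xi,v,w,\zeta)\in Q,\ a(Uv+\zeta)=u\},$$
with $\min\emptyset=+\infty$. The function $f_\tau$ is defined in the same way with $Q_\tau$ in place of $Q$.

The slack between $v$ and $\xi$ lets a coarse model discard part of a flow without changing $u$. The block $w$ is needed when $\gamma$ is small, and $\zeta$ neutralizes distant queries.

By *pruning at $\nu$* we mean setting the flow to zero on $\mathcal T_\nu$ while keeping $v$ and $\zeta$. This preserves $u$ and membership in $Q$ or $Q_\tau$. By (10), it lowers $\Phi$ by at most $4\cdot\frac87r_\nu s_\nu\le5r_\nu s_\nu$.

**Proposition 5.** For every $U$, these data satisfy the assumptions of Section 2, the family is $\gamma$-accurate, and $f_\tau=f$ for $\tau\le\epsilon$.

*Proof.* The sets $Q$ and $Q_\tau$ are compact, convex and contain zero. Hence $f$ and $f_\tau$ are proper, convex, lower semicontinuous and finite at zero. On $\operatorname{dom}f$ we have $\|u\|\le8a\sqrt h\le\frac12$ and $\|w\|\le\frac12$, so $\frac12\|x\|^2\le D_f$.

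Clearly $f\le f_\tau$. Equality holds for $\tau\le\epsilon$, because (12) is then redundant. Given a point of $Q$, prune at every node that violates (12) and has no violating proper ancestor. The result lies in $Q_\tau$. None of these nodes descends from another, so the loss in $\Phi$ is at most
$$\sum5r_\nu s_\nu\le\gamma\tau\sum s_\nu^2\le\gamma\tau.$$
This proves (1).

Let $\xi^*$ have passing mass $1$ at the words $1^j$, $0\le j\le2h$, and no other mass. Taking $v=0$ and $\zeta=0$ shows that $\theta\ge\varphi(\xi^*)$ everywhere. For any $\xi\in C$, the node $\nu=1^j$ contributes at most $r_\nu(1+2\alpha_\nu)$ to the reward, and the subtree $\mathcal T_{\nu0}$ contributes at most $\frac12r_\nu\alpha_\nu$. Therefore
$$\varphi(\xi)\le\varphi(\xi^*)+3\sum_jr_{1^j}\alpha_{1^j}.$$
Put $p^*=-\frac3a\sum_jr_{1^j}\sum_iU_{(1^j,i)}$. Then $\|p^*\|\le4\lambda\sqrt N/a\le R$, and on $Q$
$$\langle p^*,u\rangle\le-3\sum_jr_{1^j}\alpha_{1^j}+aR\|\zeta\|.$$
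It follows that $\theta(p^*)=\max_Q\{\langle p^*,u\rangle+\Phi\}\le\varphi(\xi^*)$, so $p^*$ minimizes $\theta$. $\square$

### 4.2 The answer to a single call

Fix $(p,\tau)$ and let $(\xi,v,w,\zeta)$ solve
$$\max_{Q_\tau}\Big\{\langle p,u\rangle+\Phi-\frac\tau2\|u\|^2-\frac\tau2\|w\|^2\Big\},\qquad u=a(Uv+\zeta).\tag{13}$$
Then $\nabla\theta_\tau(p)=u$. Put $\pi=p-\tau u$. By first-order optimality, the same point maximizes over $Q_\tau$ the function
$$\Psi=\langle\pi,u\rangle+\Phi-\frac\tau2\|w\|^2,$$
in which $\pi$ is held fixed. Necessarily $w=s/\sqrt{12h}$. Whenever we modify the flow below, we reset $w$ by this formula, which is feasible since $\|s\|^2\le3h$.

**Proposition 6.** The maximizer has the following properties.

(a) $\tau a^2s_\nu\le r_\nu/(5N)$ for all $\nu$.

(b) $\pi=c\,(p-\tau aUv)$ for some $c\in(0,1]$.

(c) If $b\ne0$, then $\|\pi\|\le7R$.

(d) $\|v\|^2\le\|u\|^2/a^2+1/(9N)$.

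*Proof.* (a) Pruning at $\nu$ changes $\Psi$ by at least $\tau s_\nu^2/(24h)-5r_\nu s_\nu$. Hence $\tau s_\nu/h\le120r_\nu$. Adding (12) gives $\tau s_\nu(1+\gamma h)/h\le125r_\nu$, which is the claim.

(b) The vector $\zeta$ maximizes $\langle\pi,\zeta\rangle-3R\|\zeta\|$ over a ball centered at zero. So either $\zeta=0$, or $\|\pi\|\ge3R$ and $\zeta$ is a positive multiple of $\pi$. Now use $\pi+\tau a\zeta=p-\tau aUv$.

(c) We may assume $\pi\ne0$. Replace $\xi$ and $v$ by zero, and add $2\|b\|\pi/\|\pi\|$ to $\zeta$. This is feasible. Since $\varphi(\xi)\le4\lambda s_\varnothing\le4\lambda\|b\|$, the change in $\Psi$ is at least
$$\|b\|\big(2a(\|\pi\|-3R)-a\|\pi\|-4\lambda\big).$$
It cannot be positive, so $\|\pi\|\le6R+4\lambda/a\le7R$.

(d) We may assume $\zeta\ne0$. Replacing $\xi$ and $v$ by zero while keeping $\zeta$ shows that $a\langle\pi,Uv\rangle\ge-4\lambda$. By the proof of (b) and by (8), $\langle\zeta,Uv\rangle\ge-\|\zeta\|/(3\sqrt N)$. Thus
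$$\frac{\|u\|^2}{a^2}\ge\|v\|^2+\|\zeta\|^2-\frac{2\|\zeta\|}{3\sqrt N}\ge\|v\|^2-\frac1{9N}.\qquad\square$$

The *depth* of the exit $(\nu,i)$ is $N\#\nu+i$. Put
$$\varkappa=\min\Big\{1,\frac{\epsilon}{140\,aRN|\mathcal T|}\Big\},$$
and let $p^\perp$ denote the component of $p$ orthogonal to the range of $U$. For an integer $k\ge1$, we call $p$ *$k$-blind* if $|\langle p,U_e\rangle|\le\varkappa\|p^\perp\|$ for every exit $e$ of depth at least $k$.

**Proposition 7.** If $p$ is $k$-blind, then, for every $\tau>0$, we have $v_e=0$ at all exits of depth greater than $k$, and $s_\nu=0$ whenever $N\#\nu\ge k$.

*Proof.* The case $b=0$ is trivial, so let $b\ne0$. By Proposition 6(b) and (c), $c\|p^\perp\|=\|\pi^\perp\|\le7R$. With $\epsilon'=\epsilon/(20N|\mathcal T|)$, every exit $e$ of depth at least $k$ therefore satisfies
$$-\epsilon'-\tau a^2v_e\le a\langle\pi,U_e\rangle\le\epsilon'.\tag{14}$$
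As $\epsilon'<r_\nu$ for all $\nu$, the coefficient of $v_e$ in $\Psi$ is negative. Hence $v_e=\xi_e$ at all these exits.

Write $k=Nl+i_0$ with $1\le i_0\le N$. For each node with $\#\nu=l$, let
$$t_\nu=\beta_\nu+\sum_{i>i_0}\xi_{\nu,i},$$
and move all of this mass to the exit $(\nu,i_0)$. Set the flow to zero at all nodes with more than $l$ ones. These nodes form the disjoint subtrees $\mathcal T_{\nu1}$ with $\#\nu=l$. Adjust $v$ so that it still equals $\xi$ at the exits of depth at least $k$.

At the surviving nodes, $s_\nu$ and $b_\nu$ are unchanged and $\alpha_\nu$ does not decrease. The mass $\beta_\nu$ changes only where the child $\nu1$ is emptied or absent. So the new point lies in $Q_\tau$, and $\|w\|$ has not increased.

Consider the changes attributed to one node with $\#\nu=l$. Emptying $\mathcal T_{\nu1}$ loses a reward of at most $4r_{\nu1}s_{\nu1}\le\frac12r_\nu\beta_\nu$. The reward therefore rises by at least
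$$r_\nu\Big(\frac{t_\nu-\beta_\nu}N+\beta_\nu-\frac{\beta_\nu}2\Big)\ge\frac{r_\nu t_\nu}{2N}.$$
The vector $v$ gains the mass $t_\nu$ at $(\nu,i_0)$ and loses a total mass of at most $(1+2|\mathcal T|)t_\nu$. By (14) and Proposition 6(a), the term $\langle\pi,u\rangle$ falls by at most
$$\big(4|\mathcal T|\epsilon'+\tau a^2s_\nu\big)t_\nu\le\frac{2r_\nu t_\nu}{5N}.$$
Altogether $\Psi$ rises by at least $\sum_{\#\nu=l}r_\nu t_\nu/(10N)$. Hence every $t_\nu$ is zero. By (9), the flow then vanishes at all nodes with more than $l$ ones, and both claims follow. $\square$

### 4.3 A lower estimate for $\|\nabla\theta_\epsilon(p)\|$

**Proposition 8.** If $p$ is $k$-blind for some $k\le Nh$, then $\|\nabla\theta_\epsilon(p)\|>\delta$.

*Proof.* Take $\tau=\epsilon$ in (13) and suppose that $\|u\|\le\delta$. By Proposition 6(d) and (8),
$$N\|v\|^2\le\frac h4+\frac19<\frac{h+1}4.\tag{15}$$
In particular, $\sqrt N\|v\|\le\sqrt h$ and $\|\zeta\|\le\|u\|/a+\|v\|\le2\sqrt h$. For these $v$ and $\zeta$, and for any flow in $C$,
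$$\|b\|+\tfrac12\|\zeta\|\le\sqrt{3h}+\sqrt h+\sqrt h<4\sqrt h.$$
So the last constraint in (11) is inactive, and (12) is redundant. Increasing a passing mass $\beta_\nu$ raises $\Psi$ at the rate $r_\nu-\epsilon s_\nu/(12h)>0$. Consequently, no passing mass can be increased within $C$.

This forces $s_\varnothing=1$. It also forces
$$s_{\nu0}^2+s_{\nu1}^2=s_\nu^2\qquad(|\nu|<2h).$$
Indeed, one of $2\alpha_\nu$ and $2\beta_\nu$ is at least $s_\nu$. If the equality failed, the passing mass of the corresponding child could be increased without violating (9).

Thus the numbers $s_\nu^2$ at the leaves form a probability distribution, and for any node, $s_\nu^2$ is the probability of the leaves below it. By Proposition 7, each leaf of positive probability has at most $h-1$ ones, hence at least $h+1$ zeros. The expected number of zeros is $\sum_{|\nu|<2h}s_{\nu0}^2$. The Cauchy–Schwarz inequality and (9) now give
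$$N\|v\|^2\ge\sum_\nu\alpha_\nu^2\ge\frac14\sum_{|\nu|<2h}s_{\nu0}^2\ge\frac{h+1}4,$$
which contradicts (15). $\square$

### 4.4 Proof of Theorem 4

The number of calls in the theorem is less than $Nh$. We regard the output as one more query, so there are at most $Nh$ queries. Choose
$$m\ge|E|+20Nh|E|/\varkappa^2,$$
draw $U$ uniformly among the isometries, and fix the random choices of the method.

Consider a modified run in which the $k$-th call is answered by solving (13) under the additional constraint that $v$ vanishes at depths greater than $k$. This answer involves only the columns of $U$ of depth at most $k$. By induction, the $k$-th query $p$ of the modified run is a function of the columns of depth less than $k$.

Condition on those columns, and let $\Pi$ be the projection onto their orthogonal complement. Each remaining column is uniformly distributed on the unit sphere of that complement. Therefore the sum $S$ of $\langle p,U_e\rangle^2$ over the exits of depth at least $k$ satisfies
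$$\mathbb E\,S\le\frac{|E|}{m-|E|}\|\Pi p\|^2.$$
By Markov's inequality, $S\le\frac12\varkappa^2\|\Pi p\|^2$ with probability at least $1-1/(10Nh)$. In that case $\|p^\perp\|^2=\|\Pi p\|^2-S\ge\frac12\|\Pi p\|^2$, so $p$ is $k$-blind.

With probability at least $9/10$, the $k$-th query is thus $k$-blind for every $k$. On this event, Proposition 7 shows inductively that the modified run coincides with the true run. Proposition 8 shows that the output violates (4). Averaging over the random choices of the method gives a single $U$ for which the failure probability is at least $9/10$. $\square$

**Remark 9.** If $\gamma h\ge1$, then Proposition 6(a) follows from (12) alone, and the block $w$ can be deleted. The operator $A$ becomes the identity, and the call $(p,\tau)$ evaluates the proximal mapping of $f_\tau$ at the arbitrary point $p/\tau$. In this range, moving the center of the smoothing does not circumvent the bound.

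## 5 General smoothable functions

We now keep only the two properties mentioned in the introduction. Let $\theta:\mathbb R^m\to\mathbb R$ be convex with a minimizer of norm at most $R$. Suppose that for each $\tau>0$ we can evaluate the value and gradient of a convex function $\theta_\tau$ such that
$$\theta_\tau\le\theta\le\theta_\tau+\tau,\qquad\nabla\theta_\tau\text{ is }(\Lambda^2/\tau)\text{-Lipschitz}.\tag{16}$$

**Corollary 10.** Let $\Gamma\ge2^9$ and $50\delta\sqrt{\log_2\Gamma}\le\Lambda$. In the worst case over all dimensions and all families satisfying (16), the optimal number of evaluations for achieving (4) is
$$\Theta\Big(\frac\Lambda\delta\ln^{3/2}\frac{R\delta}\epsilon\Big).$$
This holds both for deterministic methods and for randomized methods that succeed with probability at least $1/2$.

*Proof.* Run (6) with $\gamma=1$. Inequality (3) holds. Adding the gradient inequalities of $\theta_{\tau_{j-1}}$ at $p_{j-1}$ and of $\theta_{\tau_j}$ at $p_j$ gives
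$$\langle p_j-p_{j-1},u_{j-1}-u_j\rangle\le\tau_{j-1}+\tau_j=3\tau_j.$$
This is (7) with all $\omega_j=0$, so the proof of Theorem 3 applies.

For the lower bound, use Theorem 4 with $\gamma=\frac12$ and $\Lambda_f=\Lambda$. Its hypotheses hold because $1+h/2\le\log_2\Gamma$. In that example $g$ contributes nothing to $\theta_\tau$, so $\nabla\theta_\tau$ is $(\Lambda_f^2/\tau)$-Lipschitz. Together with (3), this gives (16). $\square$

## 6 Conclusions

Restarts reduce the cost of the dual gradient condition in double smoothing to $O\big(\frac\Lambda\delta\ln\Gamma\sqrt{1+\gamma\ln\Gamma}\big)$ for $\Gamma\ge2$. Under the hypotheses of Theorem 4, and with $D_g\le\|A\|^2D_f$, no randomized method improves on this by more than a constant factor. In the range of Corollary 10, a method that relies only on the approximation error and the Lipschitz constant cannot get below the exponent $3/2$. Our lower bound does not cover fixed dimensions or the extreme range in which $\gamma\ln\Gamma$ exceeds a constant multiple of $(\Lambda_f/\delta)^2$.
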